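# Online Power Allocation in Energy Harvesting Communications with Noisy Rate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter with finitely many power levels can learn an unknown fading channel with constant regret if it can recover each channel gain from the achieved rate. We ask what happens when the rate is reported with noise, or by a single bit, so that the gain cannot be recovered. Battery fluctuations make the optimal policy sample every power up to the one it uses on a full battery, and the cost of learning is decided at this peak power. With finitely many levels, constant regret survives if the rate one level above the peak can be extrapolated to within its optimality gap. If the extrapolation error exceeds that gap, the optimal regret is logarithmic. One algorithm attains both orders. With continuous powers and a harvest density bounded above and below, we prove that the minimax regret over $T$ slots is $\Theta(\ln^7 T)$, unless spending the whole battery is optimal for every admissible channel. The upper bound needs no deliberate exploration, and the matching lower bound holds for every algorithm.

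## I. Introduction

A transmitter that lives on harvested energy must balance two losses. Energy spent quickly earns a diminishing rate, and energy kept in a finite battery may be lost to overflow. The right balance depends on the fading distribution, which usually has to be learned during operation.

Sakulkar and Krishnamachari [1] model this problem as a Markov decision process (MDP) with known transitions and unknown mean rewards. Their algorithm, LPSM, has constant regret and settles on the optimal policy in finite expected time. It relies on inverting the rate $\ln(1+aX)$ achieved with power $a$ to obtain the gain $X$. One transmission then gives a sample of the rate at every power.

This inversion needs the exact rate of an individual fade. A receiver may instead return a noisy average over many fades, or one randomly rounded bit. Such a report measures the mean rate only at the power that was used. We ask how much of the guarantee in [1] remains under this feedback.

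The battery offers a substitute for inversion. Its level is random, so even a fixed policy transmits at many powers. These powers stop at the *peak power*, the one used when the battery is full. The transmitter therefore has data on only one side of a decision that it must make in a constant fraction of the slots.

### A. Contributions

For the discrete model of [1], we reduce the question to a comparison of two numbers. The first, $\Delta$, is the loss from exceeding the peak by one level on a full battery. The second, $\Gamma$, is the amount by which the rate at that level could be higher without changing the rates up to the peak. Our Peak-LPSM algorithm has constant regret and finite expected convergence time when $\Gamma<\Delta$. Its regret is $O(\ln T)$ in general, and this order is optimal when $\Gamma>\Delta$. We also show that $\Gamma$ is exponentially small in the peak level.

Our main result concerns continuous powers, where there is no gap between the best policy and the others. We present Poly-LPSM, which always follows the optimal policy of its current estimate, and prove that its regret is $O(\ln^7T)$. We then prove a minimax lower bound of $\Omega(\ln^7T)$. To our knowledge, neither a polylogarithmic upper bound nor a superlogarithmic lower bound was known for this problem.

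The exponent arises as follows. After $t$ slots, the data resolve the mean rate as a polynomial of degree $n\asymp\ln t$. The peak power depends on the slope of this polynomial at the end of the sampled interval, where the squared estimation error is of order $n^6/t$. Summing over $t$ gives $\ln^7T$. The lower bound shows that actual fading distributions realize this difficulty, and that exploring beyond the peak does not remove it.

### B. Organization

Section II reviews earlier work, and Section III sets up the model. Sections IV and V treat discrete and continuous powers. Section VI gives examples, and Section VII concludes. Appendices A and B collect the probabilistic and polynomial inequalities that we use.

## II. Related Work

For a known channel, near-optimal online policies are given in [2], and the optimality of spending the whole battery is characterized in [3]. Recent low-complexity policies for fading channels assume that the transmitter sees the gain [4]. The learning schemes in [1] and [5] obtain the channel state after transmitting. The storage controllers in [6], [7] achieve regret of about $\sqrt T$ against adversarial sequences, with the whole cost function revealed after each slot. In our problem neither the gain nor the reward function is revealed.

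For finite MDPs with bandit feedback, UCRL2 [8] gives logarithmic regret. Graves and Lai [9] and Ok, Proutiere and Tranos [10] relate the optimal regret to the alternative models that look the same under the optimal policy. Lattimore and Munos [11] show that structured bandits can have bounded regret. Combes and Proutiere [12] show that only the neighbours of the best arm matter under unimodality. Section IV uses these principles and identifies the one inequality to which they reduce here.

With continuous actions, strong concavity and smoothness alone do not improve on $\sqrt T$ regret [13]. It is known that random covariates can replace exploration in parametric models [14], [15]. Hu, Kallus and Mao [16] treat smooth nonparametric contextual bandits with finitely many arms, up to logarithmic factors. In our setting the model is infinite-dimensional, the sampled interval is set by the learner's own policy, and the logarithmic factors are the whole regret.

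Estimating analytic functions by Legendre expansions of logarithmic degree is classical; see Ibragimov [17]. Our use of the van Trees inequality [19] to bound regret follows Keskin and Zeevi [18]. Jackson kernels and moment matching, which enter our hard instances, are also standard tools.

## III. System Model

In slot $t=1,2,\ldots$ the battery holds $s_t\in[0,Q]$. The transmitter spends $a_t\in[0,s_t]$, obtains the rate $r_t=\ln(1+a_tX_t)$, and harvests $p_t\ge0$, so that
$$s_{t+1}=\min\{s_t-a_t+p_t,\;Q\}. \tag{1}$$
The gains $X_t$ and the harvests $p_t$ are independent i.i.d. sequences. The harvest distribution is known, and $\epsilon=\Pr\{p\ge Q\}>0$. We consider two models.

- **Discrete model.** As in [1], all energies are integers, and $\Pr\{p=i\}>0$ for $0\le i\le Q$.
- **Continuous model.** Energies are real, and $Q=1$. On $[0,1)$ the harvest has a density $f$ with $0<\underline f\le f\le\bar f<\infty$.

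### A. Problem Formulation

The gain distribution is unknown, except that it is supported on $[0,\bar x]$ and has mean at least $\underline x$, where $0<\underline x<\bar x$. We call $\mu(a)=\mathbb E\ln(1+aX)$ its *rate curve*, and write $\mathcal F$ for the set of such curves.

The transmitter observes its battery and its past harvests. After slot $t$ it receives a report $Y_t$. Given the past, the report is independent of the current and future harvests. Its distribution depends only on $a_t$ and the gain distribution, has mean $\mu(a_t)$, and is $\sigma$-sub-Gaussian. Our upper bounds assume nothing more. Our lower bounds hold for each of two examples.

- **Gaussian reports:** $Y_t$ is normal with mean $\mu(a_t)$ and variance $\sigma^2>0$.
- **One-bit reports:** $r_t$ is rounded at random, without bias, to $-1$ or to $1+\ln(1+Q\bar x)$.

In both examples the mean determines the distribution of the report. The Fisher information about the mean is bounded. The Kullback–Leibler divergence between two report distributions is at most a constant times the squared difference of their means.

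Let $\rho_\mu$ be the optimal average rate. As in [1], the regret is
$$\mathfrak R_\mu(T)=T\rho_\mu-\mathbb E\sum_{t=1}^T\mu(a_t).$$
The letters $c$ and $C$ denote positive constants that may change from line to line. In Section IV they may depend on the channel. In Section V they depend only on $\underline x,\bar x,\sigma$ and the harvest distribution.

### B. Optimal Stationary Policy

Let $\nu$ be Lipschitz, increasing and strictly concave, with $\nu(0)=0$. Consider the Bellman equation
$$h(s)=\max_{0\le a\le s}\{\nu(a)+W(s-a)\},\qquad W(y)=\mathbb E\big[h(\min\{y+p,Q\})\,\mathbb I\{p<Q\}\big]. \tag{2}$$
Its right side is a $(1-\epsilon)$-contraction in $h$, so it has a unique bounded solution $(h_\nu,W_\nu)$. Let $\beta_\nu(s)$ be the largest maximizer. Define the peak power and the gaps by
$$q_\nu=\beta_\nu(Q),\qquad \Delta_\nu(s,a)=h_\nu(s)-\nu(a)-W_\nu(s-a)\ge0 .$$

The conditional mean of $h_\nu(s_{t+1})$ is $W_\nu(s_t-a_t)+\epsilon h_\nu(Q)$. Every causal rule therefore satisfies
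$$T\epsilon h_\nu(Q)-\mathbb E\sum_{t=1}^T\nu(a_t)=\mathbb E\sum_{t=1}^T\Delta_\nu(s_t,a_t)+\mathbb E h_\nu(s_{T+1})-h_\nu(s_1). \tag{3}$$
Thus $\beta_\nu$ is optimal and $\rho_\nu=\epsilon h_\nu(Q)$. Up to a constant that is uniform over $\mathcal F$, the regret equals
$$\mathfrak G_\mu(T)=\mathbb E\sum_{t=1}^T\Delta_\mu(s_t,a_t).$$

The next lemma is a standard monotonicity argument [20].

**Lemma 1.** *The functions $h_\nu$ and $W_\nu$ are concave and nondecreasing. The slopes of $W_\nu$ are at most $1-\epsilon$ times the initial slope of $\nu$. Both $\beta_\nu(s)$ and $s-\beta_\nu(s)$ are nondecreasing. In particular, $\beta_\nu$ uses every power from $0$ to $q_\nu$.*

*Proof.* Consider the concave nondecreasing functions whose slopes are at most the initial slope of $\nu$. If $h$ is such a function, then so is $W$, with its slope bound reduced by the factor $1-\epsilon$. The maximum in (2) is a sup-convolution of two such functions, and so is another. The fixed point inherits these properties.

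By concavity, $\nu(a)+W(s-a)$ has increasing differences in $(s,a)$. Its largest and smallest maximizers are therefore nondecreasing in $s$. The same holds for $\nu(s-y)+W(y)$, whose smallest maximizer is $y=s-\beta_\nu(s)$. Hence $\beta_\nu$ is nondecreasing and 1-Lipschitz, and $\beta_\nu(0)=0$. ∎

## IV. Online Learning with Discrete Power Levels

By Lemma 1, idling on a nonempty battery has a positive gap. In this section a *policy* is therefore a map with $1\le\beta(s)\le s$ for $s\ge1$. Each policy has a strictly positive stationary distribution $\pi_\beta$ [1, Proposition 1]. By (3), its average rate is
$$\rho(\beta,\nu)=\sum_s\pi_\beta(s)\,\nu(\beta(s))=\rho_\nu-\sum_s\pi_\beta(s)\,\Delta_\nu(s,\beta(s)). \tag{4}$$

As the bounds in [1] do, we assume that the true curve $\mu$ has a unique optimal policy. Every action other than $\beta_\mu(s)$ then has a positive gap. We regard $\mathcal F$ as a compact subset of $\mathbb R^{Q+1}$.

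Write $q=q_\mu$, and call $\nu\in\mathcal F$ a *twin* of $\mu$ if $\nu(a)=\mu(a)$ for all $a\le q$. For $q<Q$, define
$$\Delta=\Delta_\mu(Q,q+1),\qquad \Gamma=\max_{\nu\text{ twin of }\mu}\ \{\nu(q+1)-\mu(q+1)\}.$$
For $q=Q$ the only twin is $\mu$, and we set $\Gamma=0$ and $\Delta=\infty$.

**Proposition 1.** *Let $q<Q$, let $\nu$ be a twin of $\mu$, and put $\gamma=\nu(q+1)-\mu(q+1)$. If $\gamma<\Delta$, then $\beta_\mu$ is the unique optimal policy for $\nu$. If $\gamma>\Delta$, then $\rho_\nu>\rho_\mu$.*

*Proof.* Let $\gamma<\Delta$. The function $\phi_s(a)=\nu(a)+W_\mu(s-a)$ is concave and equals $h_\mu(s)$ at $\beta_\mu(s)$. It is strictly smaller at any neighbour of $\beta_\mu(s)$ that is at most $q$.

The neighbour $q+1$ occurs only when $\beta_\mu(s)=q<s$. In that case the concavity of $W_\mu$ gives
$$\phi_s(q)-\phi_s(q+1)\ge\phi_Q(q)-\phi_Q(q+1)=\Delta-\gamma>0 .$$
So $h_\mu$ solves (2) for $\nu$, with the unique maximizers $\beta_\mu(s)$.

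Now let $\gamma>\Delta$. Let $\beta$ agree with $\beta_\mu$ except that $\beta(Q)=q+1$. Equation (4) gives $\rho(\beta,\nu)=\rho_\mu+\pi_\beta(Q)(\gamma-\Delta)>\rho_\mu$. ∎

### A. Peak-LPSM

Let $N_t(a)$ count the uses of power $a$ before slot $t$, and let $\hat\mu_t(a)$ be the mean of the corresponding reports (zero if there are none). Define
$$\mathcal C_t=\{\nu\in\mathcal F:\ N_t(a)(\nu(a)-\hat\mu_t(a))^2\le10\sigma^2\ln t\ \text{ for all }a\}.$$

**Algorithm 1 (Peak-LPSM).** Divide time into blocks of $Q+1$ slots. At the first slot $t$ of each block:

1. Choose a curve $\nu\in\mathcal C_t$ with the largest peak power $q_\nu$. If $\mathcal C_t$ is empty, choose any $\nu\in\mathcal F$.
2. Follow $\beta_\nu$ throughout the block.

**Theorem 1.** *The regret of Peak-LPSM is $O(\ln T)$. If $\Gamma<\Delta$, the regret is bounded, and the last slot in which a policy other than $\beta_\mu$ is used has finite expectation.*

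*Proof.* If a block begins with $Q-1$ zero harvests, nothing is left in the battery after its $Q$-th transmission. The next harvest can then produce any state. By Lemma 1, each level $a\le q_\nu$ is therefore used in the block with conditional probability at least
$$\kappa=\Big(\min_{0\le i\le Q}\Pr\{p=i\}\Big)^Q .$$

Let $\mathcal E_t$ be the event that $\mu\in\mathcal C_\tau$ for all $\tau\in[t/2,t]$ and that $N_t(a)\ge ct$ for all $a\le q$. Lemma 6(i) and a union bound over sample sizes give $\Pr\{\mu\notin\mathcal C_\tau\}\le2(Q+1)\tau^{-4}$.

Call a block a success for $a\le q$ if it uses $a$, or if $\mu$ is outside the confidence set at its start. When $\mu$ is inside, $q_\nu\ge q$. So each block succeeds with conditional probability at least $\kappa$. Applying Lemma 6(ii) to the blocks contained in $[t/2,t)$ gives $\Pr\{\mathcal E_t^c\}\le Ct^{-3}$ when $c$ is small. On $\mathcal E_t$, the curve chosen at $t$ satisfies
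$$|\nu(a)-\mu(a)|\le2\sqrt{10\sigma^2\ln t/N_t(a)}\quad\text{for all }a. \tag{5}$$
For $a\le q$, this bound tends to zero.

Let $\mathcal V\subset\mathcal F$ consist of the curves for which $\beta_\mu$ is not the unique optimal policy. It is compact, because there are finitely many policies and $\rho(\beta,\cdot)$ is linear.

If $\Gamma<\Delta$, then $\mathcal V$ contains no twin, by Proposition 1. By compactness there is a $\delta>0$ such that each member of $\mathcal V$ differs from $\mu$ by at least $\delta$ at some level $a\le q$. By (5), the block starting at $t$ uses a wrong policy with probability at most $Ct^{-3}$. Both claims for this case follow from $\sum_t t\cdot t^{-3}<\infty$.

Otherwise $q<Q$. By Proposition 1 and compactness, each member of $\mathcal V$ differs from $\mu$ by at least some $\delta>0$ at a level $a\le q+1$. Suppose that $t$ is large, $\mathcal E_t$ holds, and $\beta_\nu\ne\beta_\mu$. Then (5) forces $N_t(q+1)\le C\ln t$.

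We also have $q_\nu>q$. If not, both policies would use only levels up to $q$, and (5) would give $\rho(\beta_\mu,\nu)>\rho(\beta_\nu,\nu)$, a contradiction.

A block with $q_\nu>q$ uses level $q+1$ with conditional probability at least $\kappa$. The expected number of such blocks that start with $N_t(q+1)\le C\ln T$ is thus at most $(C\ln T+1)/\kappa$. This gives $\mathfrak G_\mu(T)=O(\ln T)$. ∎

The condition $\Gamma<\Delta$ can often be checked without computing $\Gamma$.

**Corollary 1.** *Peak-LPSM has bounded regret if $\beta_\mu(Q)>\beta_\mu(Q-1)$, or if $\Delta>4^{1-q}\mu(1)$.*

*Proof.* We may assume $q<Q$. In the first case $\beta_\mu(Q-1)=q-1$, and the inequality $\Delta_\mu(Q-1,q)>0$ rearranges to
$$\Delta>2\mu(q)-\mu(q-1)-\mu(q+1).$$
The right side is at least $\Gamma$, because twins are concave.

For the second case, use the identity $\ln(1+ax)=\int_0^\infty(1-\mathrm e^{-ay})\,\mathrm e^{-y/x}\,dy/y$. Substituting $z=\mathrm e^{-y}$ gives
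$$\mu(a+1)-\mu(a)=\int_0^1z^a\,d\xi_\mu(z)$$
for a positive measure $\xi_\mu$ of mass $\mu(1)$.

For a twin $\nu$, the measures $\xi_\nu$ and $\xi_\mu$ share their moments of orders $0,\ldots,q-1$. So $\nu(q+1)-\mu(q+1)$ is the integral of any monic polynomial of degree $q$ against $\xi_\nu-\xi_\mu$. The monic Chebyshev polynomial for $[0,1]$ has supremum norm $2^{1-2q}$. Hence $\Gamma\le4^{1-q}\mu(1)$. ∎

### B. Asymptotic Lower Bound

**Theorem 2.** *Let the reports be Gaussian or one-bit, and let $\Gamma>\Delta$. If an algorithm has regret $o(T^b)$ for every $b>0$ on every curve in $\mathcal F$, then $\liminf_{T\to\infty}\mathfrak R_\mu(T)/\ln T>0$.*

*Proof.* Take a twin $\nu$ with $\rho_\nu>\rho_\mu$. Then $\Delta_\nu(Q,a)>0$ for all $a\le q$. Otherwise the smallest maximizers in (2), which are nondecreasing in $s$, would form an optimal policy for $\nu$ that uses only levels up to $q$. This would imply $\rho_\nu\le\rho_\mu$.

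Let $A$ be the event that at least $\epsilon T/4$ slots have $s_t=Q$ and $a_t\le q$. The battery is full in at least $\epsilon T/2$ slots, except with exponentially small probability. Markov's inequality therefore gives
$$\mathbb P_\nu(A)+\mathbb P_\mu(A^c)\le C\,\frac{\mathfrak G_\nu(T)+\mathfrak G_\mu(T)}{T}+C\mathrm e^{-cT}=o(T^{-1/2}).$$
By Lemma 7, the divergence of $\mathbb P_\mu$ from $\mathbb P_\nu$ is at least $\frac12\ln T$ for large $T$. By the chain rule, it is at most $C\,\mathbb E_\mu|\{t\le T:a_t>q\}|\le C\,\mathfrak G_\mu(T)$. ∎

## V. Online Learning with Continuous Powers

Put $\lambda=(\underline x/(1+\bar x))^2$ and $L=(1+\bar x)^2$. Let $\mathcal K$ be the set of differentiable functions $\nu$ on $[0,1]$ with $\nu(0)=0$ and
$$\lambda\le\nu'\le L,\qquad \lambda(b-a)\le\nu'(a)-\nu'(b)\le L(b-a)\quad\text{for }a<b .$$
Then $\mathcal F\subset\mathcal K$, since $\mu'(a)$ and $-\mu''(a)$ are the first two moments of $X/(1+aX)$. Let $\underline a=\epsilon\lambda/L$, and write $\|\cdot\|_{[0,q]}$ for the supremum norm on $[0,q]$.

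### A. Sensitivity of the Optimal Policy

**Lemma 2.** *For $\nu\in\mathcal K$, write $\beta=\beta_\nu$ and $v=\nu'\circ\beta$. Then $\beta(s)\ge\min\{s,\underline a\}$, and $W_\nu$ has the derivative*
$$w(y)=\int_0^{1-y}v(y+p)f(p)\,dp . \tag{6}$$
*We have*
$$v(s)\ge w(s-\beta(s)),\quad\text{with equality if }\beta(s)<s. \tag{7}$$
*The slopes of $w$ lie in $[-C,-c]$, and those of $\beta$ lie in $[c,1]$.*

*Proof.* On $[0,\underline a]$ we have $\nu'\ge(1-\epsilon)\nu'(0)$. Lemma 1 then gives $\beta(s)\ge\min\{s,\underline a\}$.

Next we use the envelope argument of [21]. For $0<s<1$, the differentiable function $s'\mapsto\nu(\beta(s)+s'-s)+W(s-\beta(s))$ lies below the concave function $h$ near $s$, and touches it at $s$. Thus $h'(s)=v(s)$. Differentiating $W$ gives (6), and (7) is the first-order condition in (2).

For $y<y'$,
$$w(y)-w(y')=\int_0^{1-y'}[v(y+p)-v(y'+p)]f(p)\,dp+\int_{1-y'}^{1-y}v(y+p)f(p)\,dp .$$
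The first term lies between $0$ and $L(y'-y)$. The second lies between $\lambda\underline f(y'-y)$ and $L\bar f(y'-y)$. This bounds the slopes of $w$.

Finally, let $s<s'$ have actions $a\le a'$ and leftover energies $y\le y'$. If $y'>y$, then (7) holds with equality at $s'$, and
$$L(a'-a)\ge v(s)-v(s')\ge w(y)-w(y')\ge c(y'-y).$$
The inequality between the two ends is trivial if $y'=y$. Since $(a'-a)+(y'-y)=s'-s$, the bound on the slopes of $\beta$ follows. ∎

The next lemma separates two effects of an error in the marginal rate. An action depends on the error at that action, and on the remaining errors only through their integral.

**Lemma 3.** *Let $\nu,\tilde\nu\in\mathcal K$, and mark the quantities belonging to $\tilde\nu$ with a tilde. Put $e=\tilde\nu'-\nu'$ and $D=\|\tilde w-w\|_{[0,1]}$. Then*
$$D\le\frac{\bar f}{\epsilon}\int_0^1|e(\beta(s))|\,ds,\qquad \lambda|\tilde\beta(s)-\beta(s)|\le|e(\beta(s))|+D. \tag{8}$$
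*With $K=(1+\bar f/\epsilon)/\lambda$, we also have*
$$\|\tilde\beta-\beta\|_{[0,1]}\le K\|e\|_{[0,\min\{q_\nu,q_{\tilde\nu}\}]},\qquad \Delta_\nu(s,\tilde\beta(s))\le C\|e\|^2_{[0,q_\nu]}. \tag{9}$$

*Proof.* Fix $s$, and let $a=\beta(s)$ and $\tilde a=\tilde\beta(s)$. Suppose that $\tilde a>a$. Then $\tilde v(s)\le\tilde\nu'(a)=v(s)+e(a)$. Since $a<s$, (7) gives
$$\tilde v(s)\ge\tilde w(s-\tilde a)\ge\tilde w(s-a)\ge w(s-a)-D=v(s)-D .$$
So $\tilde v(s)-v(s)\in[-D,e(a)]$. If $\tilde a<a$, the same reasoning places this difference in $[e(a),D]$. If $\tilde a=a$, it equals $e(a)$.

In every case $|\tilde v(s)-v(s)|\le|e(a)|+D$. Substituting in (6) gives
$$D\le\bar f\int_0^1|e(\beta(s))|\,ds+(1-\epsilon)D .$$
The three cases also give
$$\lambda|\tilde a-a|\le|\tilde\nu'(\tilde a)-\tilde\nu'(a)|=|\tilde v(s)-v(s)-e(a)|\le|e(a)|+D .$$
This proves (8). Applying (8) with the two curves in both orders gives the first part of (9).

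Let $\phi$ and $\tilde\phi$ be the objectives in (2) at the state $s$. Optimality gives $\tilde\phi'(\tilde a)(a-\tilde a)\le0$, so by concavity
$$\phi(a)-\phi(\tilde a)\le(\phi'-\tilde\phi')(\tilde a)\,(a-\tilde a)\le(|e(\tilde a)|+D)\,|a-\tilde a| .$$
The function $e$ is $L$-Lipschitz, so $|e(\tilde a)|\le|e(a)|+L|a-\tilde a|$. The second part of (9) now follows from (8). ∎

### B. Online Learning Algorithm

The algorithm runs in geometrically growing epochs, as Epoch-LPSM [1] does. Set
$$\eta=1+\frac1{KL},\qquad u=\frac{\bar x}{1+\bar x},\qquad N_k=\lceil\eta^k\rceil,\qquad n_k=\Big\lceil\frac{\ln N_k}{\ln(1/u)}\Big\rceil .$$
Call a slot *fresh* if the preceding slot belongs to the same epoch and spent the whole battery. The state in a fresh slot is distributed as $\min\{p,1\}$, independently of the earlier history.

**Algorithm 2 (Poly-LPSM).** Start from any $\nu_1\in\mathcal K$. In epoch $k=1,2,\ldots$:

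1. Compute $\beta=\beta_{\nu_k}$ and $q_k=\beta(1)$. Follow $\beta$ until $N_k$ fresh slots have been completed.
2. Let $\psi_0,\ldots,\psi_{n_k}$ be the orthonormal Legendre polynomials on $[0,q_k]$. Form $\hat P=\sum_j\hat c_j\psi_j$, where
$$\hat c_j=\frac1{N_k}\sum_{t\text{ fresh in epoch }k,\ s_t<1}Y_t\,\psi_j(a_t)\,\frac{\beta'(s_t)}{f(s_t)} .$$
3. Choose $\nu_{k+1}\in\mathcal K$ to minimize $\|\nu'-\hat P'\|_{[0,q_k]}$ to within $1/N_k$.

The derivative $\beta'$ exists almost everywhere by Lemma 2. Step 3 is a convex problem. Its solution may be taken from a fixed countable $C^1$-dense subset of $\mathcal K$, which makes the choice measurable.

### C. Regret Analysis of Poly-LPSM

**Lemma 4.** *The error $\delta_k=\|\nu_{k+1}'-\mu'\|_{[0,q_k]}$ satisfies $\mathbb E\,\delta_k^2\le Cn_k^6/N_k$.*

*Proof.* Condition on the history at the start of the epoch and drop the index $k$. By Lemma 2, $q\ge\underline a$. Let $\|\cdot\|_2$ be the norm of $L^2[0,q]$, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $n$.

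The pairs $(s_t,Y_t)$ in the fresh slots are i.i.d. For a polynomial $\psi$, consider the sample
$$Z(\psi)=Y\,\psi(\beta(s))\,\beta'(s)\,\mathbb I\{s<1\}/f(s).$$
A change of variables, together with $\beta'\le1$ and $f\ge\underline f$, gives
$$\mathbb EZ(\psi)=\int_0^q\mu\psi,\qquad \mathbb EZ(\psi)^2\le C\|\psi\|_2^2 .$$
Thus $\mathbb E\hat P=\Pi\mu$.

Let $V=\hat P-\Pi\mu$. Its $i$-th derivative at $a$ is a centred average of $N$ copies of $Z\big(\sum_j\psi_j^{(i)}(a)\psi_j\big)$. Hence
$$\mathbb E\,V^{(i)}(a)^2\le\frac CN\sum_{j}\psi_j^{(i)}(a)^2 .$$
Integrating and using Lemma 9, we get $\mathbb E\|V'\|_2^2\le Cn^4/N$ and $\mathbb E\|V''\|_2^2\le Cn^8/N$. Inequality (15) of Appendix B and the Cauchy–Schwarz inequality then give $\mathbb E\|V'\|_{[0,q]}^2\le Cn^6/N$.

For the bias, put $U=x/(1+x)$. For $0\le a\le1$ and $0\le x\le\bar x$, we have
$$\frac{d}{da}\ln(1+ax)=\sum_{l\ge1}U^l(1-a)^{l-1},\qquad 0\le U\le u. \tag{10}$$
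So $\mu$ is a polynomial of degree at most $n$ plus a remainder $R$ with $|R|,|R'|\le u^n/(1-u)\le C/N$. Since $\mu-\Pi\mu=R-\Pi R$, Lemma 9 gives $\|(\mu-\Pi\mu)'\|_{[0,q]}\le Cn^3/N$.

Finally, $\mu\in\mathcal K$, so step 3 ensures that $\delta\le2\|\hat P'-\mu'\|_{[0,q]}+1/N$. ∎

Lemma 4 controls the error only up to the current peak $q_k$, which may be too low. The next proof shows that the peak corrects itself.

**Theorem 3.** *For every $\mu\in\mathcal F$ and $T\ge2$, the regret of Poly-LPSM is at most $C\ln^7T$. The algorithm computes $O(\ln T)$ policies in $T$ slots.*

*Proof.* Let $d_k=\max\{q_\mu-q_k,0\}$. We claim that
$$d_{k+1}\le K\delta_k+d_k/\eta . \tag{11}$$
This is trivial if $q_{k+1}\ge q_\mu$. If $q_{k+1}\le q_k$, then (9) gives $d_{k+1}\le K\delta_k$. In the remaining case $q_k<q_{k+1}<q_\mu$. Since $\nu_{k+1}'-\mu'$ is $L$-Lipschitz, (9) gives
$$d_{k+1}\le K\big(\delta_k+L(q_{k+1}-q_k)\big)=K\delta_k+KL(d_k-d_{k+1}),$$
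which implies (11).

By Lemma 4, $(\mathbb E\delta_k^2)^{1/2}\le Ck^3\eta^{-k/2}$. Iterating (11) and using Minkowski's inequality,
$$(\mathbb E d_{k+1}^2)^{1/2}\le\eta^{-k}+C\sum_{j=1}^kj^3\eta^{-j/2}\eta^{-(k-j)}\le Ck^3\eta^{-k/2}.$$
By (9), every gap incurred in epoch $k+1$ is at most $C(\delta_k+Ld_k)^2$. This quantity is determined before that epoch starts, and its mean is at most $Ck^6\eta^{-k}$.

By Lemma 2, a harvest of at most $\underline a/2$ lowers the leftover energy by at least $\underline a/2$, or brings it to zero. Any $\lceil2/\underline a\rceil$ consecutive such harvests thus lead to a fresh slot. The conditional expected length of epoch $k+1$ is therefore at most $CN_{k+1}$, and the epoch contributes at most $Ck^6$ to $\mathfrak G_\mu$. The first epoch contributes at most $C$.

Epoch $k$ lasts at least $\eta^k$ slots, so at most $1+\log_\eta T$ epochs meet the first $T$ slots. Since the gaps are nonnegative, summing over these epochs proves the theorem. ∎

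**Remark 1.** If the gains can be recovered as in [1], we may replace $\hat P$ by the empirical rate curve of the fresh slots. Inequality (15) then gives $\mathbb E\delta_k^2\le C/N_k$, and the same proof gives regret $O(\ln T)$. We show next that the six additional logarithms under noisy reports are necessary.

### D. Minimax Lower Bound

We need a perturbation of the gain distribution that is hard to detect on $[0,q]$ but has a large effect on the marginal rate at $q$.

**Lemma 5.** *There is a constant $C_0>1$ such that, for each even $n\ge2$, there are gains $x_0,\ldots,x_{2n}\in[0,\bar x]$ with the following property. For every $q\in[\underline a,1]$ there are weights $\omega_i$ with $\sum_i\omega_i=0$ and $\sum_i|\omega_i|\le C_0^n$, for which $g(a)=\sum_i\omega_i\ln(1+ax_i)$ satisfies*
$$g(q)^2+\int_0^qg^2\le C,\qquad \int_0^q|g'|\le Cn^2,\qquad g'(q)\ge\frac{n^3}2-1 .$$

*Proof.* We first construct a polynomial with these properties. Let $m=n/2$, and let
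$$\Psi(\cos\vartheta)=\left(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\right)^4$$
be the Jackson kernel. It is a polynomial of degree $n-2$ with $\Psi(1)=1$. For $0<\vartheta\le\pi$ it satisfies $0\le\Psi(\cos\vartheta)\le\min\{1,(\pi/(m\vartheta))^4\}$. Define
$$G(a)=m^3(z^2-1)\Psi(z),\qquad z=2a/q-1 .$$
Then $G(0)=G(q)=0$ and $G'(q)=4m^3/q\ge n^3/2$. Also,
$$\int_0^qG^2\le m^6\int_0^\pi\vartheta^5\min\{1,(\pi/(m\vartheta))^8\}\,d\vartheta\le C .$$
Lemma 9 gives $\int_0^q|G'|\le Cn^2$.

Write $G'(a)=\sum_{l=1}^nb_l(1-a)^{l-1}$. Since $|G|\le m^3$ on $[0,q]$, Lemma 10 bounds the sum of the absolute coefficients of $y\mapsto G(qy)$ by $m^3\,11^n$. Rescaling, expanding about $a=1$ and differentiating multiply this bound by at most $\underline a^{-n}2^nn$. Thus $|b_l|\le C_1^n$, with $C_1$ independent of $q$.

We now match these coefficients by moments. Let $C_2=121\,C_1$ and $\zeta=\min\{u,\frac12,\frac1{C_2}\}$. Put $U_i=\zeta i/(2n)$ and $x_i=U_i/(1-U_i)\le\bar x$. Set $b_l=0$ for $l=0$ and for $l>n$, and solve the Vandermonde system
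$$\sum_{i=0}^{2n}\omega_iU_i^l=b_l,\qquad 0\le l\le2n .$$
Let $\ell_i(y)=\sum_l\ell_{il}y^l$ be the Lagrange basis polynomials for the nodes $i/(2n)$. The solution is $\omega_i=\sum_{l=1}^n\ell_{il}\zeta^{-l}b_l$. By Lemma 10, $\sum_i|\omega_i|\le(C_2/\zeta)^n$, so we take $C_0=C_2/\zeta$.

By (10), $g'-G'$ contains only the terms with $l>2n$. On $[0,1]$ we therefore have
$$|g'-G'|\le(C_2/\zeta)^n\sum_{l>2n}\zeta^l\le(C_2\zeta)^n\le1 .$$
Since $g(0)=G(0)=0$, we also have $|g-G|\le1$. The three properties pass from $G$ to $g$. ∎

**Theorem 4.** *Let the reports be Gaussian or one-bit. Let $\Lambda_*$ be any gain distribution on $[0,\bar x]$ with mean greater than $\underline x$ and peak power less than $1$. For all sufficiently large $T$, every algorithm has regret at least $c\ln^7T$ on some admissible gain distribution within total variation distance $T^{-1/8}$ of $\Lambda_*$.*

*Proof.* We take $T$ large throughout.

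*1) A one-parameter family.* Put $H=T^{1/20}$, $\alpha=T^{-1/8}$ and $\theta_0=T^{-1/4}$. Let $n$ be the largest even integer with $LC_0^n\le H$, so that $n\asymp\ln T$. With the gains from Lemma 5, and $\delta_x$ denoting a point mass, define
$$\Lambda_\theta=(1-\alpha)\Lambda_*+\sum_{i=0}^{2n}\Big(\frac{\alpha}{2n+1}+\theta\omega_i\Big)\delta_{x_i},\qquad|\theta|\le\theta_0 .$$
The distribution $\Lambda_0$ does not involve the weights. We choose them by Lemma 5, with $q$ equal to the peak power of $\Lambda_0$.

Since $|\theta\omega_i|\le T^{-1/5}\le\alpha/(2n+1)$, each $\Lambda_\theta$ is a probability distribution within distance $\alpha$ of $\Lambda_*$. Its mean is at least $\underline x$, and its rate curve is $\mu_\theta=\mu_0+\theta g$. Write $\beta_\theta$, $w_\theta$, $\Delta_\theta$ and $q(\theta)$ for the associated quantities. By (9), $q(\theta)$ is within $C\alpha$ of the peak power of $\Lambda_*$, so $q(\theta)<1$.

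On $[0,1]$ we have $|g|,|g'|,|g''|\le H$. By (9), $|\beta_\theta-\beta_0|\le K\theta_0H$. Replacing $\beta_0(s)$ by $\beta_\theta(s)$ therefore changes $g$ and $g'$ by at most $K\theta_0H^2\le1$. The slopes of $\beta_0$ are at least $c$, so Lemma 5 and a change of variables give
$$g(q(\theta))^2+\int_0^1g(\beta_\theta(s))^2\,ds\le C, \tag{12}$$
$$\int_0^1|g'(\beta_\theta(s))|\,ds\le Cn^2,\qquad g'(q(\theta))\ge\frac{n^3}2-2 . \tag{13}$$

*2) Separation of the peak powers.* Let $q=q(\theta)$ and $\tilde q=q(\tilde\theta)$. Both are less than $1$, so (7) holds with equality at $s=1$ for both curves. Hence
$$(\tilde\theta-\theta)\,g'(q)=\big[\mu_{\tilde\theta}'(q)-\mu_{\tilde\theta}'(\tilde q)\big]+\big[w_{\tilde\theta}(1-\tilde q)-w_\theta(1-q)\big].$$
By Lemma 2, (8) and (13), the right side is at most $C|\tilde q-q|+Cn^2|\tilde\theta-\theta|$ in absolute value. Since $g'(q)\ge n^3/2-2$, we obtain
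$$|q(\tilde\theta)-q(\theta)|\ge cn^3|\tilde\theta-\theta| . \tag{14}$$

*3) Information available to the algorithm.* Draw $\theta$ from the prior in Lemma 8, and let expectations include this draw. Let $\bar{\mathfrak G}$ be the prior mean of $\mathfrak G_{\mu_\theta}(T)$. It suffices to prove $\bar{\mathfrak G}\ge c\ln^7T$, so we may assume that $\bar{\mathfrak G}\le T^{1/4}$.

The objective in (2) is $\lambda$-strongly concave, so $\Delta_\theta(s,a)\ge\frac\lambda2(a-\beta_\theta(s))^2$. Every action, including one above the peak, thus satisfies
$$g(a_i)^2\le2g(\beta_\theta(s_i))^2+\frac{4H^2}\lambda\,\Delta_\theta(s_i,a_i).$$
For $i\ge2$, given $\theta$, the state $s_i$ has density at most $\bar f$ on $[0,1)$ and otherwise equals $1$. By (12),
$$\sum_{i<t}\mathbb E\,g(a_i)^2\le C(t+H^2+H^2T^{1/4})\le C(t+\sqrt T)\qquad\text{for }t\le T.$$

Let $\mathcal H_t$ consist of the algorithm's random seed, the harvests $p_1,\ldots,p_{t-2}$ and the reports $Y_1,\ldots,Y_{t-1}$. These determine $a_1,\ldots,a_{t-1}$. The likelihood of $\mathcal H_t$ depends on $\theta$ only through the report means $\mu_0(a_i)+\theta g(a_i)$. Its score is a sum of martingale differences with conditional variances at most $Cg(a_i)^2$. The mean Fisher information of $\mathcal H_t$ is therefore at most $C(t+\sqrt T)$.

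*4) Regret on a full battery.* Fix $2\le t\le T$ and condition on the event $p_{t-1}\ge1$. This event has probability $\epsilon$ and implies $s_t=1$. The harvest $p_{t-1}$ is independent of $(\theta,\mathcal H_t)$, so it acts only as further randomization.

Let $\hat\theta$ minimize $|a_t-q(\cdot)|$ over $[-\theta_0,\theta_0]$. By (14),
$$|a_t-q(\theta)|\ge\tfrac12|q(\hat\theta)-q(\theta)|\ge cn^3|\hat\theta-\theta| .$$
Since $\theta_0^{-2}=\sqrt T$, Lemma 8 gives
$$\mathbb E\,\Delta_\theta(s_t,a_t)\ge cn^6\,\mathbb E\big[(\hat\theta-\theta)^2\mid p_{t-1}\ge1\big]\ge\frac{cn^6}{t+\sqrt T}.$$
Summing over $t$ gives $\bar{\mathfrak G}\ge cn^6\ln T\ge c\ln^7T$. Some $\theta$ attains at least this average, and (3) converts the bound into one on the regret. ∎

**Corollary 2.** *In the continuous model with Gaussian or one-bit reports, either the policy $\beta(s)=s$ is optimal for every curve in $\mathcal F$, or*
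$$\inf_{\text{algorithms}}\ \sup_{\mu\in\mathcal F}\ \mathfrak R_\mu(T)=\Theta(\ln^7T).$$

*Proof.* By Lemma 1, $q_\mu=1$ implies $\beta_\mu(s)=s$ for all $s$. If the first alternative fails, some admissible distribution therefore has peak power less than $1$. Mixing in a small mass at $\bar x$ makes its mean greater than $\underline x$, and by (9) keeps its peak below $1$. Theorems 3 and 4 now apply. ∎

## VI. Numerical Examples

The following examples are direct calculations, with $\underline x=0.5$ and $\bar x=10$.

**Bounded regret.** The simulations in [1] use $Q=4$ and a gain that equals $10$ with probability $0.2$ and $0$ otherwise. The reported optimal policy is $(0,1,1,2,3)$, which rises at its last step. Provided that this optimum is unique, Corollary 1 shows that the system keeps constant regret with one-bit reports.

**Logarithmic regret.** Keep this channel, but let $Q=2$ with harvests uniform on $\{0,1,2\}$. Spending everything earns $(\mu(1)+\mu(2))/3$ per slot. Spending one unit whenever possible earns $5\mu(1)/6$. Here $\mu(1)\approx0.480$ and $\mu(2)\approx0.609$, so $q=1$ and $\Delta=\frac32\mu(1)-\mu(2)\approx0.110$.

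The constant gain $11^{0.2}-1\approx0.615$ gives a twin with $\nu(2)\approx0.802$. Thus $\Gamma>0.19>\Delta$, and the optimal regret is of order $\ln T$. With exact rates, LPSM has constant regret on the same system.

**Regret of order $\ln^7T$.** In the continuous model, (6) and (7) show that $q_\mu=1$ requires $\mu'(1)\ge\int_0^1\mu'f$, which is the condition in [3]. For harvests uniform on $[0,2]$ and the constant gain $10$, it fails because $10/11<\frac12\ln11$. The minimax regret for this harvest distribution is therefore $\Theta(\ln^7T)$.

## VII. Conclusion

We have studied power allocation when the channel gain cannot be recovered from the reported rate. The battery supplies exploration at all powers up to the peak. With discrete levels, the choice between constant and logarithmic regret is settled by extrapolating the rate curve one level further. With continuous powers, the slope of the curve at the peak must be estimated from one side, and the minimax regret is $\Theta(\ln^7T)$.

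These results determine orders of growth, and we have not optimized the constants. In the discrete boundary case $\Gamma=\Delta$ we have proved only the $O(\ln T)$ upper bound. That case, the leading constant in Corollary 2, and the multi-channel problem with noisy reports remain open.

## Appendix A: Technical Lemmas

**Lemma 6** (Hoeffding and Azuma inequalities; see [22]).

*(i) The average of $N$ i.i.d. $\sigma$-sub-Gaussian variables differs from its mean by at least $z$ with probability at most $2\exp(-Nz^2/(2\sigma^2))$.*

*(ii) If each of $N$ trials succeeds with conditional probability at least $\kappa$ given the past, then fewer than $\kappa N/2$ succeed with probability at most $\exp(-\kappa^2N/8)$.*

**Lemma 7** (Bretagnolle–Huber inequality; [22, Theorem 14.2]). *For probability measures $\mathbb P,\mathbb P'$ and any event $A$,*
$$\mathbb P(A^c)+\mathbb P'(A)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\big).$$

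**Lemma 8** (van Trees inequality [19]). *Let $\theta$ have the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. Suppose that the likelihood of the data is absolutely continuous in $\theta$, and that its score has mean zero and variance $I(\theta)$. Then every estimator $\hat\theta$ satisfies*
$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{\mathbb EI(\theta)+\pi^2/\theta_0^2}.$$

## Appendix B: Polynomial Inequalities

The following bounds are classical. We include their short proofs.

**Lemma 9** (Markov–Nikolskii bounds). *Let $q\in[\underline a,1]$ and $n\ge1$, and let $\psi_j$ be the orthonormal Legendre polynomials on $[0,q]$. Then*
$$\sum_{j\le n}\|\psi_j'\|_2^2\le Cn^4,\qquad\sum_{j\le n}\|\psi_j''\|_2^2\le Cn^8 .$$
*Every polynomial $G$ of degree at most $n$ satisfies $\|G'\|_2\le Cn^2\|G\|_2$ and $\|G'\|_{[0,q]}\le Cn^3\|G\|_2$.*

*Proof.* For the usual Legendre polynomials, integration by parts gives $\int_{-1}^1(P_j')^2=j(j+1)$. After rescaling, $\|\psi_j'\|_2^2=2j(j+1)(2j+1)/q^2$. This proves the bound on the first sum.

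Expanding $G$ in the $\psi_j$ and using the Cauchy–Schwarz inequality gives $\|G'\|_2\le Cn^2\|G\|_2$. Taking $G=\psi_j'$ bounds the second sum.

For any continuously differentiable $F$, we have $\max F^2\le\min F^2+\int_0^q|(F^2)'|$, and hence
$$\|F\|_{[0,q]}^2\le q^{-1}\|F\|_2^2+2\|F\|_2\|F'\|_2 . \tag{15}$$
Taking $F=G'$ gives the last bound. ∎

**Lemma 10.** *Let $\ell_0,\ldots,\ell_M$ be the Lagrange basis polynomials for the nodes $0,1/M,\ldots,1$. The absolute values of all their coefficients sum to at most $11^M$.*

*Proof.* The numerator $\prod_{j\ne i}(y-j/M)$ of $\ell_i$ has absolute coefficient sum at most $2^M$. Its denominator has absolute value $i!\,(M-i)!/M^M$. Summing over $i$ gives at most
$$2^M\,\frac{M^M}{M!}\sum_{i=0}^M\binom Mi\le(4\mathrm e)^M\le11^M .\qquad∎$$
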